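# Energy Optimal Control with Prescribed Delay Distributions for Single Hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to constant factors, which delay distributions are compatible with minimum average power in a single hop wireless network with i.i.d. inputs, divisible data, and a load interior to the capacity region. Let $H(d)$ be a target for the fraction of data delayed by more than $d$ slots. If $H(d)\int_0^d H$ is bounded away from zero and arrivals have finite fourth moments, we meet the target at exactly minimum power, without dropping data or knowing any statistics. For nondegenerate inputs, this condition is also necessary unless the minimum power function is affine near the load. For bounded arrivals, we give an exponential condition for the affine case and, when the power set is finite, extend both conditions to positive excess power and targets with at most exponential decay. These conditions are also necessary under a stated nondegeneracy assumption.**

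***Index Terms*— Stochastic Optimization, Queueing Analysis, Delay Distributions, Deadlines, Service Disciplines**

## I. Introduction

A wireless transmitter saves energy by holding data until the channel is favorable. The cost of this waiting is usually measured by average delay. Applications, however, tend to specify several deadlines, each with a fraction of traffic that may miss it. It is therefore important to know which delay distributions an energy efficient network can deliver.

We consider the single hop model of Neely [1]. The main theorem of that work (Theorem 2) shows that the Energy-Efficient Control Algorithm (EECA), with parameter $V>0$, satisfies:

$$\overline P\le P^*+\frac{BN}{V},\qquad \overline{\textstyle\sum_l U_l}\le\frac{BN+VNP_{peak}}{2\epsilon_{max}}\tag{1}$$

Here $\overline P$ is average power, $P^*$ is the minimum power for stability, and $U_l$ is the backlog of link $l$. The constants are the number of nodes $N$, a second moment bound $B$, the peak power $P_{peak}$, and the distance $\epsilon_{max}$ to the capacity boundary. The delay guarantee in (1) is lost as power approaches $P^*$.

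The goal of this paper is to strengthen (1) to a description of the whole delay distribution. Suppose that arrivals have finite fourth moments and that a target tail $H$ satisfies, for some $a>0$:

$$H(d)\int_0^d H(s)\,ds\ge a\qquad\text{for all } d\ge1\tag{2}$$

We keep the power decisions of EECA and change only the order in which bits are sent. The bounds (1) remain valid. In addition, the delay tail meets $H$ up to constant factors that *do not depend on $V$ or $\epsilon_{max}$*. The same guarantee holds when $V$ grows with time, in which case average power equals $P^*$. For nondegenerate inputs, no policy can relax (2) at minimum power unless the minimum power function is affine near the load. We treat that case, and positive excess power, under further assumptions in Section IV.

Previous improvements of (1) fall into two groups. The first concerns average delay at excess power $\delta$. Berry and Gallager [2] prove an $\Omega(\delta^{-1/2})$ law for a single link with strictly convex power costs. Multiuser algorithms that come within a logarithmic factor of this law, and that achieve $O(\log(1/\delta))$ for certain piecewise linear costs, appear in [3]. Single queue refinements are given in [4] [5].

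The second group exempts a small fraction of the traffic, and is closest to our work. Huang and Neely [6] obtain delay $O(\log^2V)$ or $O(\sqrt V\log^2V)$ with some dropping, assuming a unique Lagrange multiplier and a locally polyhedral or smooth dual function. Under the polyhedral condition, last-in-first-out service gives average delay $O(\log^2 V)$ to all but an $O(V^{-\log V})$ fraction of the data [7], and floating queues of size $b$ give delay $O(b)$ with a drop rate exponentially small in $b$ [8]. Worst case delay bounds with dropping appear in [9]. Each of these results gives one type of delay guarantee, and none describes the set of attainable distributions. They do apply to multi-hop networks, which we do not treat. Outside networking, Holroyd et al. [10] show that a matching of two Poisson processes on the line has infinite moment of order $1/2$. This agrees with the critical power law in (2).

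Several of our tools are borrowed. The growing $V$ schedule is from [11]. The view of backlog as a dual variable, and its exponential concentration, are from [6] [12]. Using a past iterate as a reference point is a device from the analysis of stochastic gradient descent [13]. Our service rule combines first fit storage [14] with guaranteed service shares [15]. The new elements are the sizing of the buffers, an overflow bound that holds for every buffer size and every dual function, and a converse that applies separately at each deadline.

The next section gives an example. Section III states the converse and develops the algorithm. Section IV treats the affine case and positive excess power.

## II. A Simple Example

Consider one link that either idles or spends 1 Watt. Its channel is Good or Bad with equal probability, and a transmission carries 2 units or 1 unit, respectively. Independently of the channel, 2 units arrive with probability $1/2$ in each slot. The minimum power needed to carry rate $y$ is $y/2$ for $y\le1$ and $y-1/2$ for $1\le y\le3/2$. The load is 1, so $P^*=1/2$.

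To spend only $P^*$, the link must use almost every Good slot and almost no Bad slot. Its backlog then fluctuates like a symmetric random walk, and the controller can only choose which bits wait. Fix a large number $b$ and consider two requirements:

- At most a fraction $1/b$ of the data waits longer than $b$ slots.
- At most a fraction $1/b^2$ of the data waits longer than $b^2$ slots.

Corollary 2 shows that, up to constant factors, each requirement can be met alone at minimum power, *but the two cannot be met together*. The second needs a stock of about $b^2$ units of unexpired data to absorb fluctuations. The first permits only about $b$ such units. The requirements become compatible when the second deadline is relaxed to order $b^3$.

Thus no single delay distribution is best, and the object to describe is a region. In (2), the integral measures the stock of data younger than $d$, and $H(d)$ measures the rate at which this stock may overflow.

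## III. Single Hop Networks

There are $L$ links, with initially empty queues. In slot $t$ the controller observes a channel state $S(t)$ and selects a power vector $P(t)$ from a compact set $\Pi\subset\mathbb R_+^L$. This provides rates $\mu(t)=\mu(P(t),S(t))\ge0$, where $\mu$ is continuous in $P$. There are finitely many channel states, with probabilities $\pi_S>0$. Data is infinitely divisible and is never dropped. If $x(t)\le\min[U(t),\mu(t)]$ is the vector of data sent, then:

$$U(t+1)=U(t)-x(t)+A(t)\tag{3}$$

The pairs $(A(t),S(t))$ are i.i.d. over slots. Arrivals have finite fourth moments and rates $\lambda_l>0$, with sum $\lambda_\Sigma$.

Let $p(t)=\sum_lP_l(t)$, and let $P_{max}$ and $\mu_{max}$ be the largest possible values of $p(t)$ and $\|\mu(t)\|$. Define $Q(t)=\|A(t)\|^2+\mu_{max}^2$, and let $K>0$ be any constant with $\mathbb E\{Q(t)^2\}\le K^2$. Let $\mathcal F_t$ be the history before slot $t$. We write:

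$$\langle z(t)\rangle\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\{z(t)\},\qquad \overline P\triangleq\langle p(t)\rangle$$

### A. Delay Distributions Near Minimum Power

Define the compact sets $\mathcal X_S=\{(x,\mathbf 1\cdot P):P\in\Pi,\ 0\le x\le\mu(P,S)\}$. The *minimum power function* is:

$$\Phi(y)=\min\Big\{q:(y,q)\in\sum_S\pi_S\,\mathrm{conv}(\mathcal X_S)\Big\}$$

It is convex and nondecreasing, and its domain is the capacity region $\Lambda$. By Theorem 1 of [1], $P^*=\Phi(\lambda)$. We assume throughout that $\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$.

Fix a subgradient $\gamma\ge0$ of $\Phi$ at $\lambda$, and let $\phi_S=\min_{(x,p)\in\mathcal X_S}(p-\gamma\cdot x)$. Then:

$$\sum_S\pi_S\phi_S=\min_{y\in\Lambda}[\Phi(y)-\gamma\cdot y]=P^*-\gamma\cdot\lambda\tag{4}$$

Define the *excess* $e_S(x,p)=p-\gamma\cdot x-\phi_S\ge0$, and let $e(t)=e_{S(t)}(x(t),p(t))$. By (3) and (4), any policy with $\mathbb E\{U(T)\}/T\to0$ satisfies:

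$$\langle e(t)\rangle=\overline P-P^*\tag{5}$$

*Definition 1:* The load $\lambda$ is *flat* if $\Phi$ is affine on a neighborhood of $\lambda$. For $a\in(0,1]$, define $\beta_a(m)=ae^{-m/a}$ if $\lambda$ is flat, and $\beta_a(m)=a/m$ otherwise.

The load in Section II is not flat. It becomes flat if the arrival probability is raised to $5/8$.

The delay of a bit is its departure slot minus its arrival slot, and is infinite if the bit is never sent. Define:

$$F_l(d)=\frac1{\lambda_l}\big\langle\text{amount of link } l \text{ data arriving in slot } t \text{ whose delay exceeds } d\big\rangle$$

Let $F=\sum_l\lambda_lF_l/\lambda_\Sigma$. For any tail function $H$, write $M_H(d)=\int_0^dH(s)\,ds$. Delays are at least 1, so $M_F(d)\ge1$ for $d\ge1$.

A policy is *proper* if $F(d)\to0$. Data queued at time $T$ either arrived in the last $d$ slots or has delay above $d$, so proper policies satisfy $\mathbb E\{U(T)\}/T\to0$. A policy is *causal* if its decisions before each slot $t$ are independent of the inputs from slot $t$ onward.

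*Assumption R:* The vectors $A(t)$ and $S(t)$ are independent. If $\lambda$ is not flat, the covariance matrix of $A(t)$ is nonsingular. If $\lambda$ is flat, then $Pr[A(t)=0]>0$ and $P^*<\gamma\cdot\lambda$.

The last inequality says that traffic costs more at the margin than on average. Assumption R is used only for necessity.

*Theorem 1:* (Necessary Condition) Under Assumption R, there are a constant $a\in(0,1]$ and a function $\psi$, with $\psi(\delta)\to\psi(0)=0$ as $\delta\to0$, such that every proper causal policy with $\overline P\le P^*+\delta$ satisfies:

$$F(d)+\psi(\delta)\ge\beta_a(M_F(d))\qquad\text{for all } d\ge1\tag{6}$$

If $\Pi$ is finite or $\lambda$ is flat, one can take $\psi(\delta)=\delta$. If $\lambda$ is not flat, (6) also holds for policies that know the entire future.

The proof is in Appendix A.

### B. A Delay Shaping Control Algorithm

A *target* is a nonincreasing, right continuous function $H:[0,\infty)\to[0,1]$ that equals 1 on $[0,1)$ and tends to 0. Define its quantiles and the associated shares:

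$$d_j=\inf\{d:H(d)\le2^{-j}\},\qquad w_j=2^{-j-1},\qquad j=1,2,\ldots$$

The algorithm uses a scale $\sigma>0$, a buffer count $J\le\infty$, and a schedule $V(t)$. The schedule is either *constant* or *growing*, where the latter means $V(t)=(1+t)^{1/3}$.

*Power Allocation:* As in EECA, choose $P(t)\in\Pi$ to maximize:

$$\sum_l\big[2U_l(t)\mu_l(P,S(t))-V(t)P_l\big]\tag{7}$$

*Storage:* Each link keeps first-in-first-out buffers numbered $1,\ldots,J$. Buffer $j$ has share $w_j$ and capacity $\sigma w_jd_j$. If $J$ is finite, these are followed by a first-in-first-out *reserve* buffer with share $1/2$ and unlimited capacity. At the end of each slot, new arrivals fill the free space in buffer order. Data never moves between buffers.

*Service:* Each buffer first sends the smaller of its content and its share of $\mu_l(t)$. The remaining rate is then offered to the buffers in order.

We use $J=\infty$ only when the total capacity is infinite. The shares sum to at most 1, and each link sends exactly $\min[U_l(t),\mu_l(t)]$. Storage and service are local to a link, so the distributed implementation in [1] carries over.

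*Theorem 2:* Let the target $H$ satisfy (2), and use $J=\infty$ and $\sigma=1$. Under any constant $V>0$, and under the growing schedule, every bit is delivered with probability 1. Further, for all links $l$ and all $d\ge0$:

$$F_l\Big(\frac{4d}{\lambda_l}+2\Big)\le\Big(2+\frac{1336K}{a\lambda_l}\Big)H(d)\tag{8}$$

For constant $V$, the bounds (1) also hold. For the growing schedule, $\overline P=P^*$.

The theorem holds for flat and non-flat loads, and the algorithm needs no statistical information. The proof works link by link, so each link may use its own target. Under the growing schedule the integral $M_F(\infty)$ may be infinite. Theorem 1 shows that, under Assumption R, this is unavoidable at zero excess power.

### C. Performance Analysis

We first show that the backlog vector rarely travels a long distance, whatever the value of $V$. For $u\ge0$, define the *dual gap*:

$$g_t(u)=\max_{y\in\Lambda}\Big[u\cdot(y-\lambda)-\frac{V(t)}2\big(\Phi(y)-P^*\big)\Big]\tag{9}$$

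Taking $y=\lambda$ shows that $g_t\ge0$. The subgradient inequality shows that $g_t(u_t)=0$ at the point $u_t\triangleq V(t)\gamma/2$. Also, $|g_s(u)-g_t(u)|\le P_{max}|V(s)-V(t)|/2$.

*Lemma 1:* For any $\mathcal F_t$-measurable vector $u\ge0$:

$$\|U(t+1)-u\|^2\le\|U(t)-u\|^2+2(U(t)-u)\cdot(A(t)-\mu(t))+Q(t)\tag{10}$$

$$\mathbb E\{(U(t)-u)\cdot(A(t)-\mu(t))\mid\mathcal F_t\}\le g_t(u)-g_t(U(t))\tag{11}$$

Further:

$$\mathbb E\{\|U(t+1)\|^2-\|U(t)\|^2+V(t)p(t)\mid\mathcal F_t\}\le K+V(t)P^*\tag{12}$$

The lemma is proved in Appendix B.

*Lemma 2:* Under either schedule, $\mathbb E\{\|U(t)\|\}=O(\sqrt t)$ and $\langle g_t(U(t))\rangle\le K/2$.

*Proof:* Let $y_t^2=\mathbb E\{\|U(t)-u_t\|^2\}$. Lemma 1 with $u=u_t$ and Minkowski's inequality give:

$$y_{t+1}\le\sqrt{y_t^2+K-2\mathbb E\{g_t(U(t))\}}+\|u_{t+1}-u_t\|$$

By induction, $y_t\le\sqrt{Kt}+\|u_t\|=O(\sqrt t)$, which gives the first claim. Since $\|u_{t+1}-u_t\|=O(t^{-2/3})$, squaring the display yields $y_{t+1}^2\le y_t^2+K-2\mathbb E\{g_t(U(t))\}+o(1)$. Summing over $t$ gives the second claim. □

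Define $R(\tau,n)=\max_{0\le s\le n}\|U(\tau+s)-U(\tau)\|$.

*Lemma 3:* For each integer $n_0\ge1$ there are $\mathcal F_\tau$-measurable variables $\kappa(\tau)$, with $\langle\kappa(\tau)\rangle\le2K$, such that for all $n\le n_0$ and $r>0$:

$$\mathbb E\{\|U(\tau+n)-U(\tau)\|^2\mid\mathcal F_\tau\}\le n\kappa(\tau),\qquad Pr[R(\tau,n)\ge r\mid\mathcal F_\tau]\le\frac{5\kappa(\tau)^2n^2}{r^4}$$

*Proof:* Take $\kappa=K+2g_\tau(U(\tau))+P_{max}[V(\tau+n_0)-V(\tau)]$. Lemma 2 gives $\langle\kappa\rangle\le2K$.

Let $Z_s=\|U(\tau+s)-U(\tau)\|^2$. Lemma 1 with $u=U(\tau)$ gives $0\le Z_{s+1}\le Z_s+\xi_s$, where $\xi_s$ is the sum of the last two terms of (10) and $\mathbb E\{\xi_s\mid\mathcal F_{\tau+s}\}\le\kappa$. This proves the first bound.

Because $\|A-\mu\|^2\le Q$, we have $\xi_s^2\le8Z_sQ(\tau+s)+2Q(\tau+s)^2$. Using $K\le\kappa$:

$$\mathbb E\{Z_{s+1}^2\mid\mathcal F_{\tau+s}\}\le Z_s^2+10\kappa Z_s+2\kappa^2$$

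Stop at the first $s$ with $Z_s\ge r^2$, or at $n$ if this comes earlier. Then $r^4Pr[R(\tau,n)\ge r\mid\mathcal F_\tau]\le\sum_{s<n}(10s+2)\kappa^2\le5\kappa^2n^2$. □

Call the interval of slots $\{\tau,\ldots,\tau+n-1\}$ *$r$-calm* if $n=1$ or $R(\tau,n)<r$. Let $N_r(T)$ be the least number of $r$-calm intervals that partition $\{0,\ldots,T-1\}$, and let $\nu(r)=\limsup_T\mathbb E\{N_r(T)\}/T$.

*Lemma 4:* For every integer $i\ge1$:

$$\nu(r)\le2^{-i}+\Big\langle\sum_{j=1}^i2^{-j}\,1\{R(\tau,2^j)\ge r\}\Big\rangle\tag{13}$$

Consequently, $\nu(r)\le18K/r^2$.

*Proof:* Fix an offset $\theta\in\{0,\ldots,2^i-1\}$. Starting at slot $\theta$, cut the horizon into blocks of length $2^i$, and use single slots for the two leftover ends. Repeatedly bisect every interval that is not calm. The final number of pieces is at most $2^{i+1}+T2^{-i}$ plus the number of bisections.

A bisected interval of length $2^j$ starts at a slot $\tau\equiv\theta\pmod{2^j}$ with $R(\tau,2^j)\ge r$. For each $\tau$, this congruence holds for a fraction $2^{-j}$ of the offsets. Averaging over $\theta$ proves (13).

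Now use Lemma 3 with $n_0=2^i$, and let $y=\sqrt5\,\kappa(\tau)/r^2$. Given $\mathcal F_\tau$, the sum in (13) has expectation at most $\sum_j\min[2^{-j},2^jy^2]$. This splits into two geometric series, each with sum at most $2y$, so it is at most $9\kappa(\tau)/r^2$. Average over $\tau$ and let $i\to\infty$. □

The fourth moment bound is what makes this sum over time scales converge. A second moment bound would lose a logarithmic factor.

We now turn to the buffers. Fix a link $l$ and a finite $k\le J$. Let $G_k$ be the total capacity of buffers $1,\ldots,k$, and let $W_k=\sum_{k<j\le J}w_j$. With $d_0=0$, we have $H\le2^{1-j}$ on $[d_{j-1},d_j)$, so $M_H(d_k)\le\sum_{j\le k}2^{1-j}d_j$. Hence:

$$\frac\sigma4M_H(d_k)\le G_k\le\frac\sigma2d_k,\qquad W_k\le2^{-k-1}\tag{14}$$

Let the *spill* $X(t)$ be the amount of slot $t$ arrivals stored outside buffers $1,\ldots,k$. Let $\zeta$ be the average rate $\langle\cdot\rangle$ at which data enters the reserve, with $\zeta=0$ if $J=\infty$.

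*Lemma 5:* If $r\triangleq G_k/3\ge\sqrt K$, then:

$$\langle X(t)\rangle\le W_k\lambda_l+\zeta+G_k\,\nu(r)+\mathbb E\{A_l1\{A_l>r\}\}\tag{15}$$

*Proof:* Let $Y(t)$ be the content of the first $k$ buffers, and let $Z(t)=U_l(t)-Y(t)$. Note that $X(t)>0$ implies $Y(t+1)=G_k$, and that $Z$ can increase only through spill.

Consider an $r$-calm interval that contains a spill, and let $\tau_1$ and $\tau_2$ be its first and last spill slots. The first spill is at most $r+A_l(\tau_1)1\{A_l(\tau_1)>r\}$. If $\tau_2>\tau_1$, then any two values of $U_l$ over the interval, including the value at its end, differ by less than $2r$.

For $\tau_1<s\le\tau_2$, let $s'$ be the latest spill slot before $s$. Since $Z(s)\le Z(s'+1)$:

$$Y(s)\ge G_k+U_l(s)-U_l(s'+1)>r\ge\mu_l(s)$$

Thus $x_l(s)=\mu_l(s)$, and the first $k$ buffers absorb all of the rate that remains after the shares are served. The other buffers therefore send at most $W_kx_l(s)+x^{res}(s)$, where $x^{res}(s)$ is the amount sent by the reserve.

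Because $Y(\tau_1+1)=Y(\tau_2+1)=G_k$, the net change in $Z$ between these times equals that of $U_l$, and is less than $2r$. Therefore:

$$\sum_{s=\tau_1+1}^{\tau_2}X(s)\le2r+\sum_{s=\tau_1+1}^{\tau_2}\big[W_kx_l(s)+x^{res}(s)\big]$$

Add the first spill, and sum over a smallest calm partition of $\{0,\ldots,T-1\}$. Total departures cannot exceed total arrivals, either for the link or for its reserve. This gives (15). □

Given $n$, call slot $\tau$ *slow* if $\sum_{s=\tau}^{\tau+n-1}\mu_l(s)<\lambda_ln/2$.

*Lemma 6:* Let $d\ge d_k$ and $n=\lceil2\sigma d/\lambda_l\rceil$. Then:

$$\lambda_lF_l(2n)\le\langle X(t)\rangle+\frac{\lambda_l}4\langle1\{\tau\text{ slow}\}\rangle\tag{16}$$

Further:

$$\lambda_lF_l(2n)\le W_k\lambda_l+\zeta+\frac{167K}{G_k}\tag{17}$$

*Proof:* Suppose $\tau$ is not slow. During the $n$ slots starting at $\tau$, each buffer $j\le k$ is offered at least $w_j\sigma d$, which is at least its capacity. It therefore sends everything that it held at time $\tau$.

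Consider a bit that enters one of these buffers in slot $s$ and has delay above $2n$. It is present at the start of slots $s+1,\ldots,s+n$, and all of these slots must be slow. The buffers hold at most $G_k$ at any time, so such bits have rate at most $(G_k/n)\langle1\{\tau\text{ slow}\}\rangle$. By (14), $G_k\le\lambda_ln/4$, which proves (16).

Offered service is at least the amount sent, so (3) gives:

$$\sum_{s=\tau}^{\tau+n-1}\mu_l(s)\ge\sum_{s=\tau}^{\tau+n-1}A_l(s)-[U_l(\tau+n)-U_l(\tau)]\tag{18}$$

The right side differs from $\lambda_ln$ by a variable whose conditional second moment is at most $2nK+2n\kappa(\tau)$, by Lemma 3. Markov's inequality gives $\langle1\{\tau\text{ slow}\}\rangle\le24K/(\lambda_l^2n)$. The last term of (16) is thus at most $6K/(\lambda_ln)\le1.5K/G_k$.

If $G_k\ge3\sqrt K$, the last two terms of (15) are at most $162K/G_k$ (by Lemma 4) and $K/r=3K/G_k$. If $G_k<3\sqrt K$, then $\langle X\rangle\le\lambda_l\le\sqrt K\le3K/G_k$. In both cases (17) follows. □

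*Proof:* (Theorem 2) Right continuity gives $H(d_k)\le2^{-k}$. Then (2) and (14) give $G_k\ge a2^k/4$, so the total capacity is infinite.

If $d<d_1$, then $H(d)>1/2$ and (8) is immediate. Otherwise, let $k$ be the largest index with $d_k\le d$, so that $H(d)>2^{-k-1}$. Then $W_k\le H(d)$ and $1/G_k\le8H(d)/a$. Since $2n\le4d/\lambda_l+2$, inequality (17) yields (8).

By Lemma 2 and (18) with $\tau=0$, cumulative offered service tends to infinity in probability. It is nondecreasing, so it does so with probability 1. Every buffer has a positive share, and hence every bit is delivered.

For constant $V$, the power and backlog processes are those of EECA, so (1) holds. For either schedule, divide (12) by $V(t)$, take expectations, and sum. Because $V(t)$ is nondecreasing and $U(0)=0$, summation by parts shows that the backlog terms have a nonnegative sum. Thus:

$$\overline P\le P^*+\langle K/V(t)\rangle\tag{19}$$

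For the growing schedule the last term is zero, and (5) gives $\overline P\ge P^*$. □

## IV. Flat Loads and Excess Power

We now match Theorem 1 for flat loads and for $\delta>0$. In this section arrivals are bounded, and $K$ is chosen so that $Q(t)\le K$ always.

### A. The Attainable Region

*Theorem 3:* Suppose arrivals are bounded, and fix $a\in(0,1]$. There are constants $\sigma$ and $C$, depending only on the network and on $a$, with the following property. Let $\delta\in[0,1]$, and let the target $H$ satisfy:

$$H(d)+\delta\ge\beta_a(M_H(d))\qquad\text{for all } d\ge1\tag{20}$$

If $\delta>0$, assume also that $\Pi$ is finite and $H(d)\ge e^{-d}$. Then, for suitable $V$ and $J$, the algorithm achieves:

$$\overline P\le P^*+\delta,\qquad F_l(Cd)\le CH(d)\quad\text{for all } l \text{ and } d\ge1$$

Unlike Theorem 2, this result tunes $\sigma$ and $V$ to constants of the network.

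Say that $(\delta,H)$ is *attainable with constant $C\ge1$* if some proper causal policy has $\overline P\le P^*+\delta$ and $F(Cd)\le CH(d)$ for all $d\ge1$.

*Corollary 1:* Suppose arrivals are bounded and Assumption R holds. Consider pairs $(\delta,H)$ with $\delta=0$. If $\Pi$ is finite, include also pairs with $0<\delta\le1$ and $H(d)\ge e^{-d}$. A family of such pairs is attainable with a common constant if and only if it satisfies (20) with a common $a\in(0,1]$.

*Proof:* Sufficiency is Theorem 3. For necessity, $F(Cd)\le CH(d)$ implies $M_F(Cd)\le C^2M_H(d)$. Theorem 1 at the point $Cd$ then gives (20), with its constant $a$ replaced by $a/C^3$. □

Letting $d\to\infty$ in (20) recovers the familiar orders $1/\delta$ and $\log(1/\delta)$ for the mean of the target. The condition at finite $d$ determines which systems of deadlines can be met.

*Corollary 2:* Suppose arrivals are bounded, Assumption R holds, and $\overline P=P^*$ is required.

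(a) Let $\lambda$ be non-flat. Take deadlines $1\le D_1<\cdots<D_k$ and fractions $1\ge\eta_1\ge\cdots\ge\eta_k>0$, and set $D_0=0$, $\eta_0=1$. The requirements $F(D_j)\le\eta_j$ can be met, up to constant factors independent of $k$, if and only if the following quantity is bounded away from zero:

$$\min_j\ \eta_j\sum_{i=1}^j\eta_{i-1}(D_i-D_{i-1})$$

In particular, the smallest miss fraction for a single large deadline $D$ is $\Theta(1/D)$.

(b) If $\lambda$ is flat, the smallest miss fraction for a single large deadline $D$ is $e^{-\Theta(D)}$.

*Proof:* For (a), let $H=\eta_j$ on $[D_j,D_{j+1})$ for $j<k$, and let $H(d)=\min[\eta_k,d^{-1/2}]$ for $d\ge D_k$. Wherever $H(d)=d^{-1/2}$ we have $H(d)M_H(d)\ge dH(d)^2=1$. At the other points $d\ge1$, the product is at least the smaller of 1 and the displayed quantity. Theorem 2 gives sufficiency. Necessity follows as in Corollary 1, applied to the staircase with values $\eta_j$ at the points $D_j$.

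For (b), let $H(d)=1$ for $d<D$ and $H(d)=\min[e^{-D},1/d]$ for $d\ge D$. Then $M_H(d)\ge\max[D,\log d]$ for $d\ge D$, so (20) holds with $a=1$ and $\delta=0$. Apply Theorem 3 and rescale $D$ by its constant. The lower bound follows from (6) and $M_F(D)\le D$. □

Part (b) gives the exponential order found in [7] [8], here with no excess power and no lost data.

### B. Performance Analysis

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the network and on $a$. In particular, they do not depend on $\sigma$, which is chosen sufficiently large.

*Lemma 7:* For constant $V$ and all $y\ge0$:

$$\limsup_{t\to\infty}Pr[\|U(t)\|>y]\le Ce^{CV-cy}\tag{21}$$

If $\lambda$ is flat, then under either schedule:

$$\limsup_{t\to\infty}Pr[\|U(t)-u_t\|>y]\le Ce^{-cy}\tag{22}$$

Bounds of this type are due to [6] [12]. A proof that covers the growing schedule is given in Appendix C.

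*Proof:* (Theorem 3)

*Choice of $V$.* If $\delta=0$, use the growing schedule. If $\delta>0$ and $\lambda$ is not flat, use $V=K/\delta$. In both cases (19) gives the power bound.

Suppose now that $\delta>0$ and $\lambda$ is flat, and let $V$ be constant. Write:

$$e(t)=\big[p(t)-\gamma\cdot\mu(t)-\phi_{S(t)}\big]+\gamma\cdot(\mu(t)-x(t))$$

Since $\Pi$ is finite, the bracket takes finitely many nonnegative values, and it is zero for some power vector in every state. Rule (7) minimizes $p-(2U/V)\cdot\mu$, which differs from $p-\gamma\cdot\mu$ by at most $2\sqrt K\|U-u_t\|/V$. Hence the bracket is zero whenever $\|U(t)-u_t\|\le cV$, for a small enough $c$.

For small $c$ and large $V$, the same event gives $U_l(t)\ge\sqrt K\ge\mu_l(t)$ on every link with $\gamma_l>0$. The second term is then zero as well. Since $e(t)$ is bounded, (5) and (22) give $\overline P-P^*\le Ce^{-cV}$. We can therefore meet the power bound with $V=C\log(C/\delta)$.

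*Choice of $J$.* Let $J$ be the least positive integer with $2^{-J}\le\delta$, and let $J=\infty$ if $\delta=0$. For finite $k\le J$, condition (20) gives $\beta_a(M_H(d_k))\le3\cdot2^{-k}$. Since also $M_H(d_k)\ge1$:

$$M_H(d_k)\ge ck\ \text{ for all loads},\qquad M_H(d_k)\ge c2^k\ \text{ for non-flat loads}\tag{23}$$

By (14), the total capacity is infinite when $J=\infty$. When $\delta>0$, (23) shows that $V\le CM_H(d_J)\le Cd_J$.

Data enters the reserve in slot $t$ only if $U_l(t+1)>G_J$. By (14), (21) and (23), for large $\sigma$:

$$\zeta\le Ce^{CV-c\sigma M_H(d_J)}\le C2^{-J}\tag{24}$$

*Deadlines $d<d_J$* (all $d$ if $J=\infty$). The case $d<d_1$ is immediate. Otherwise, choose $k<J$ with $d_k\le d<d_{k+1}$, so that $H(d)>2^{-k-1}$. Let $n=\lceil2\sigma d/\lambda_l\rceil$. It suffices to show that $F_l(2n)\le C2^{-k}$. For non-flat loads this follows from (14), (17), (23) and (24).

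For flat loads, note that $u_t$ moves by $o(1)$ over any window of fixed length. For large $\tau$, the event $R(\tau,2^j)\ge r$ thus forces $\|U(s)-u_s\|>r/3$ at one of $2^j+1$ times. Using (22) in (13) with $i=\lceil r\rceil$ gives:

$$\nu(r)\le2^{-i}+Cie^{-cr}\le Ce^{-cr}$$

By (18), a slow slot requires that the arrivals over its $n$ slots total less than $3\lambda_ln/4$, or that $U_l$ rises by more than $\lambda_ln/4$. Hoeffding's inequality bounds the probability of the first event by $e^{-\lambda_l^2n/(8K)}$. By (22), the second has limiting probability at most $Ce^{-cn}$.

For large $\sigma$ we have $G_k\ge3\sqrt K$, so the last term of (15) vanishes. Since $n\ge4G_k/\lambda_l$, inequalities (15) and (16) give:

$$\lambda_lF_l(2n)\le W_k\lambda_l+\zeta+Ce^{-cG_k}$$

By (14) and (23), $G_k\ge c\sigma k$. For large $\sigma$ the right side is therefore at most $C2^{-k}$.

*Deadlines $d\ge d_J$.* Here $\delta>0$. Again let $n=\lceil2\sigma d/\lambda_l\rceil$. Suppose that the arrivals in the $n$ slots starting at $\tau$ total at least $3\lambda_ln/4$, and that $U_l(\tau)$ and $U_l(\tau+n)$ are both at most $\lambda_ln/4$.

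By (18), slot $\tau$ is not slow. Each finite buffer is offered its capacity, and the reserve is offered at least $\lambda_ln/4\ge U_l(\tau)$. Hence all data present at time $\tau$ leaves within $n$ slots. At most $\sqrt K$ units arrive in slot $\tau-1$, so Hoeffding's inequality and (21) give:

$$\lambda_lF_l(n)\le\sqrt K\big(e^{-c\sigma d}+Ce^{CV-c\sigma d}\big)$$

Since $V\le Cd$, for large $\sigma$ this is at most $Ce^{-d}\le CH(d)$.

Finally, fix $\sigma$ large enough for all of the above steps. For $d\ge1$ we have $2n\le(4\sigma/\lambda_l+2)d$, which completes the proof. □

## V. Conclusions

We have strengthened the average delay guarantee of EECA to a guarantee on the full delay distribution, using a service rule that leaves its power decisions unchanged. Under the stated assumptions, one inequality between a target tail and its integral decides whether that target is attainable up to constant factors. We have not determined the best constants, the region at positive excess power for continuous power sets, or the region for flat loads that violate Assumption R. End-to-end delay distributions in multi-hop networks also remain open.

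## Appendix A — The Necessary Condition

Here we prove Theorem 1. Since $F(d)=F(\lfloor d\rfloor)$, it suffices to treat integers $d\ge1$. Write $m=M_F(d)$ and $\eta=F(d)$.

Call a bit *young* at time $\tau$ if it arrived in one of the previous $d$ slots. Let $Y(\tau)$ be the vector of young backlogs. Let $X(\tau)$ be the queued data that ceases to be young at the end of slot $\tau$, and let $x^{old}(\tau)$ be the data sent that is not young. Then:

$$Y(\tau+1)=Y(\tau)+A(\tau)-x(\tau)+x^{old}(\tau)-X(\tau)\tag{25}$$

A bit with delay $D$ is counted in $Y$ at $\min[D,d]$ times. It is counted in $X$ or $x^{old}$ only if $D>d$. Together with (5), this gives:

$$\langle\mathbf 1\cdot Y\rangle\le\lambda_\Sigma m,\quad\langle\mathbf 1\cdot X\rangle\le\lambda_\Sigma\eta,\quad\langle\mathbf 1\cdot x^{old}\rangle\le\lambda_\Sigma\eta,\quad\langle e\rangle\le\delta\tag{26}$$

*Non-flat loads.* Let $\mathcal X_S^0$ be the set of vectors $x$ for which some $(x,p)\in\mathcal X_S$ has zero excess. Let $\Lambda_0=\sum_S\pi_S\,\mathrm{conv}(\mathcal X_S^0)$. By (4), $\Lambda_0$ is the set of minimizers of $\Phi(y)-\gamma\cdot y$. It contains $\lambda$, and $\Phi$ is affine on it.

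Since $\lambda$ is not flat, it is not an interior point of $\Lambda_0$. Hence there is a unit vector $v$ such that:

$$v\cdot\lambda=\max_{y\in\Lambda_0}v\cdot y=\sum_S\pi_Sh_S,\qquad\text{where } h_S\triangleq\max_{x\in\mathcal X_S^0}v\cdot x$$

For each $\alpha>0$, the subset of $\mathcal X_S$ on which $v\cdot x-h_S\ge\alpha$ is compact, and the excess is positive there. So there is a finite $\Gamma(\alpha)\ge0$ such that $v\cdot x-h_S\le\alpha+\Gamma(\alpha)e_S(x,p)$ on every $\mathcal X_S$. Thus:

$$\langle(v\cdot x(\tau)-h_{S(\tau)})^+\rangle\le\psi_0(\delta)\triangleq\inf_{\alpha>0}[\alpha+\Gamma(\alpha)\delta]$$

Clearly $\psi_0(\delta)\to\psi_0(0)=0$. If $\Pi$ is finite, each $\mathcal X_S$ is a finite union of boxes. Checking the affine inequality at their vertices shows that $\alpha=0$ is allowed, so we may use $\psi_0(\delta)=\Gamma\delta$ for a constant $\Gamma$.

The variables $\xi(\tau)=v\cdot A(\tau)-h_{S(\tau)}$ are i.i.d. with mean zero. Their variance is positive by Assumption R. The quantity $\mathbb E\{(\sum_{s<n}\xi(s))^+\}/\sqrt n$ is positive for every $n$, and has a positive limit by the central limit theorem and uniform integrability. It is therefore at least some $c_0>0$ for all $n$.

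Multiply (25) by $v$ and sum over the $n$ slots starting at $\tau$:

$$\Big(\sum_s\xi(s)\Big)^+\le\mathbf 1\cdot Y(\tau)+\mathbf 1\cdot Y(\tau+n)+\sum_s\Big[(v\cdot x(s)-h_{S(s)})^++\mathbf 1\cdot x^{old}(s)+\mathbf 1\cdot X(s)\Big]$$

This holds on every sample path and does not use causality. Averaging over $\tau$ and using (26):

$$c_0\sqrt n\le2\lambda_\Sigma m+n[\psi_0(\delta)+2\lambda_\Sigma\eta]$$

Take $n=\lceil(4\lambda_\Sigma m/c_0)^2\rceil$. Since $m\ge1$:

$$\psi_0(\delta)+2\lambda_\Sigma\eta\ge\frac{c_0}{2\sqrt n}\ge\frac{c_0}{2(4\lambda_\Sigma/c_0+1)m}$$

This is (6), after adjusting constants.

*Flat loads.* By (4) and Assumption R, some state $S_0$ has $\phi_{S_0}=-b<0$. Let $E_\tau$ be the event that all $n$ slots starting at $\tau$ have state $S_0$ and no arrivals. It has probability $q^n$, where $q=\pi_{S_0}Pr[A(t)=0]>0$. By causality, it is independent of $Y(\tau)$.

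On $E_\tau$ we have $e(s)\ge b-\gamma\cdot x(s)$ in each of these slots, and the young data sent totals at most $Y(\tau)$. Hence, on every sample path:

$$\sum_{s=\tau}^{\tau+n-1}\big[e(s)+\gamma\cdot x^{old}(s)\big]\ge1\{E_\tau\}\,\big(nb-\gamma\cdot Y(\tau)\big)$$

Averaging gives $n(\delta+\|\gamma\|\lambda_\Sigma\eta)\ge q^n(nb-\|\gamma\|\lambda_\Sigma m)$. With $n=\lceil2\|\gamma\|\lambda_\Sigma m/b\rceil$, we obtain $\delta+\|\gamma\|\lambda_\Sigma\eta\ge bq^n/2$. This is (6) for a sufficiently small $a$. □

## Appendix B — The Drift Expression

Here we prove Lemma 1. For a single link, with $x=\min[U,\mu]$:

$$(U-x+A-u)^2=(U-u)^2+2(U-u)(A-\mu)+2(U-u)(\mu-x)+(A-x)^2$$

If $\mu>x$ then $U=x$. Since $u\ge0$, the last two terms are at most $2x(\mu-x)+(A-x)^2\le A^2+\mu^2$. Summing over links gives (10).

For $u\ge0$, the definition of $\Phi$ allows (9) to be written as:

$$g_t(u)=\sum_S\pi_S\max_{P\in\Pi}\Big[u\cdot\mu(P,S)-\frac{V(t)}2\mathbf 1\cdot P\Big]-u\cdot\lambda+\frac{V(t)}2P^*$$

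Therefore:

$$g_t(u)\ge\mathbb E\Big\{u\cdot(\mu(t)-A(t))-\frac{V(t)}2(p(t)-P^*)\,\Big|\,\mathcal F_t\Big\}$$

By (7), equality holds at $u=U(t)$. Subtracting that equality gives (11). Combining it with $g_t(U(t))\ge0$, and with (10) at $u=0$, gives (12). □

## Appendix C — Exponential Bounds

Here we prove Lemma 7. Suppose that deterministic points $z_t\ge0$ satisfy $\|z_{t+1}-z_t\|\to0$. Suppose also that, for some $\rho\in(0,\sqrt K]$ and $b\ge0$:

$$g_t(u)-g_t(z_t)\ge\rho\|u-z_t\|-b\qquad\text{for all } u\ge0\tag{27}$$

Let $y=\|U(t)-z_t\|$ and $y'=\|U(t+1)-z_t\|$, so that $|y'-y|\le\sqrt K$. Lemma 1 gives $\mathbb E\{y'^2\mid\mathcal F_t\}\le y^2+K+2b-2\rho y$. If $y\ge y_0\triangleq(K+2b)/\rho$, the right side is at most $(y-\rho/2)^2$. Hence $\mathbb E\{y'\mid\mathcal F_t\}\le y-\rho/2$ in this case.

Take $\theta=\rho/(4K)$, and use $e^s\le1+s+s^2$ for $|s|\le1$. Treating the cases $y\ge y_0$ and $y<y_0$ separately:

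$$\mathbb E\{e^{\theta y'}\mid\mathcal F_t\}\le(1-\theta\rho/4)e^{\theta y}+e^{\theta(y_0+\sqrt K)}$$

Moving the center from $z_t$ to $z_{t+1}$ multiplies this bound by a factor that tends to 1. Thus:

$$\limsup_{t\to\infty}\mathbb E\{e^{\theta\|U(t)-z_t\|}\}\le\frac4{\theta\rho}e^{\theta(y_0+\sqrt K)}\tag{28}$$

For constant $V$, using the point $\lambda+\epsilon\mathbf 1$ in (9) gives $g_t(u)\ge\epsilon\|u\|-VP_{max}/2$. Also, $g_t(0)\le VP_{max}/2$. So (27) holds with $z_t=0$, $\rho=\min[\epsilon,\sqrt K]$ and $b=VP_{max}$.

For flat $\lambda$, let $\Phi$ be affine on the closed ball of radius $\rho\le\sqrt K$ about $\lambda$. Maximizing (9) over this ball gives $g_t(u)\ge\rho\|u-u_t\|$. So (27) holds with $z_t=u_t$ and $b=0$.

Markov's inequality applied to (28) now gives (21) and (22). □
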